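# Do Loss Barriers Transfer Across Seeds and Widths?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parameterization (μP), the loss along the segment between two trained networks is known to have a width limit when both start from the same weights. We remove this requirement. We construct a reordering of neurons, determined by each initialization alone, after which deep networks with different seeds and different widths have the same limiting barriers as branches of a single initialization. The convergence is uniform over training histories, batch sizes, and convex combinations of any number of models, and it covers AdamW as well as SGD. We then determine the limit under weight matching, the standard alignment objective. With at least two hidden layers, its exact optimum gives the same barrier as no alignment at all. The transition is sharp. At width $N$, every permutation within a factor $1-o(1/\log N)$ of the optimum gives the unaligned limit, while any tolerance of larger order than $1/\log N$ admits permutations that recover the shared-initialization limit.

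## 1 Introduction

Averaging the weights of trained networks is a cheap way to combine them, and scaling limits offer a way to predict the outcome from small models. Anonymous (2026, Theorems 4.1 and D.5) prove such a limit for smooth MLPs under μP. Two copies of one initialization are trained by SGD on different minibatches. The loss along the chord between them then converges almost surely and uniformly as the width grows.

The shared initialization is essential to that argument, because it pairs the neurons of the two models. Independently trained networks have no such pairing and need not have equal widths. The same work leaves open whether their barriers have a limit after alignment (its § 7 and § F.2.1). In deep networks there is an evident obstacle: no permutation gives two independent $N\times N$ Gaussian matrices a correlation of larger order than $\sqrt{\log N/N}$. We therefore ask:

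*Does the limiting barrier belong to one initialization, or to all of them at once?*

We show that it belongs to all but an exponentially unlikely set of initializations, and that minimizing the distance between weights does not find the alignment that reveals it. Our **contributions** are as follows:

- We extend the barrier limit to arbitrary seeds, unequal widths, and any number of models, using one permutation per initialization for all data and training histories (§ 4.1).
- We deduce the permutation conjecture of Entezari et al. (2022) for μP networks at any fixed depth and horizon, when the runs share their data order or their batch size grows.
- We prove a scaling limit under optimal weight matching, identify it with the unaligned limit, and find the sharp tolerance $1/\log N$ for this conclusion (§ 4.2).

## 2 Related Work

**Scaling limits.** Tensor programs describe feature learning at infinite width (Yang & Hu, 2021; Yang & Littwin, 2023). Wen et al. (2026) add a central limit theorem for a class of smooth programs. Representing the limiting initial matrices by bounded operators is an established idea (Yang & Littwin, 2023; Chizat et al., 2024). Altrock & Dereich (2026) develop it for general architectures and couple the activations of one network to their limits, uniformly over compact input sets. We need the relabeled weights themselves to converge in a common space, so that networks from different seeds can be added. Comparing matrices of different sizes as relabeled step functions is borrowed from graph limit theory (Lovász, 2012).

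**Linear mode connectivity.** The branching experiment is due to Frankle et al. (2020). Singh & Jaggi (2020) fuse networks, also of unequal widths, by optimal transport. Ainsworth et al. (2023) formulate the weight matching objective studied here. Benzing et al. (2022) and Sharma et al. (2024) observe that one permutation can serve several stages of training. The closest theoretical result on alignment is that of Ferbach et al. (2024). They use Wasserstein convergence of neurons to prove vanishing barriers for two-layer mean-field networks, and for deep networks with independent neuron weights and rapidly growing widths. We use their matching idea, applied to the responses of neurons to a family of probes.

**Matching random matrices.** Our lower bound on the weight matching optimum uses a second moment truncated on the sets where two permutations agree. Wu et al. (2023) use this device to test correlation between unlabeled Gaussian graphs. Here there is a chain of permutations, and an entropy of order $N\log N$ must be tracked to precision $o(N)$.

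## 3 Preliminaries

**Model setup.** Fix $L\ge0$ and the dimensions $d_{\rm in},d_{\rm out}$, and let $\mathsf H:=L^2[0,1]$. A *network* is a tuple $\theta=(w,W_1,\dots,W_L,v)$ with $w\in\mathsf H^{d_{\rm in}}$, $v\in\mathsf H^{d_{\rm out}}$, and bounded operators $W_l$ on $\mathsf H$. It computes

$$h_0:=w\cdot x,\qquad h_l:=W_l\varphi(h_{l-1}),\qquad f(\theta,x):=\langle v,\varphi(h_L)\rangle .\tag{1}$$

We identify $\mathbb R^N$ with the step functions on $N$ equal cells. A matrix acts on these as usual and vanishes on their orthogonal complement. A width-$N$ *initialization* has independent entries, distributed as $\mathcal N(0,1)$ in $w,v$ and as $\mathcal N(0,1/N)$ in each $W_l$. This is the μP model of Anonymous (2026), with $L+1$ hidden layers. A linear combination of networks of widths $N_1,\dots,N_K$ is an ordinary MLP of width at most $\sum_kN_k$, with one neuron per cell of the common refinement.

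**Training and interpolation setup.** For an example $(x,y)$ and a loss $\ell$, backpropagation computes

$$\chi:=\nabla\ell(f(\theta,x),y),\qquad g_L:=\varphi'(h_L)\,(v\cdot\chi),\qquad g_l:=\varphi'(h_l)\,W_{l+1}^*g_{l+1}.$$

A *batch* is any probability measure $\nu$ on the data space. Its gradient is the tuple of functions and integral kernels

$$\Gamma(\theta,\nu):=\int\Big(g_0x,\ \big(g_l\otimes\varphi(h_{l-1})\big)_{l=1}^L,\ \chi\,\varphi(h_L)\Big)\,d\nu .$$

Given a *history* $\mathcal H=(\nu_0,\dots,\nu_{T-1})$ and $\theta^{(0)}=\theta$, training is

$$\Theta_t(\theta,\mathcal H)=\theta^{(t)}:=\lambda_t\theta+Q_t\big(\Gamma(\theta^{(0)},\nu_0),\dots,\Gamma(\theta^{(t-1)},\nu_{t-1})\big).\tag{2}$$

Here $\lambda_0=1$, $\lambda_t\ne0$, and $Q_t:\mathbb R^t\to\mathbb R$ is Lipschitz and acts pointwise. SGD under μP is the case $\lambda_t=1$, $Q_t(z)=-\eta\sum_jz_j$. Momentum, learning rate schedules, and AdamW with positive damping also have this form.

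For networks $\theta_1,\dots,\theta_K$, a probability vector $s$, and an evaluation measure $\nu$, write $\mathcal L[f]:=\int\ell(f(x),y)\,d\nu$ and $f_k:=f(\theta_k,\cdot)$. Following Anonymous (2026), the chord deviation, Jensen gap, and nonlinear interpolation gap are

$$C:=\mathcal L\Big[f\Big(\sum_ks_k\theta_k,\cdot\Big)\Big]-\sum_ks_k\mathcal L[f_k],\qquad J:=\sum_ks_k\mathcal L[f_k]-\mathcal L\Big[\sum_ks_kf_k\Big],\qquad G:=C+J.$$

**Alignment.** An element $\pi$ of $\mathcal P_N:=S_N^{L+1}$ permutes the cells of each layer. With $U_l$ the corresponding unitary operators,

$$\pi\theta:=\big(U_0w,\ (U_lW_lU_{l-1}^*)_l,\ U_Lv\big).$$

This action is linear, preserves $f$, and commutes with training. For two width-$N$ networks, *weight matching* maximizes

$$S(\pi):=\big\langle\theta_A^{(t)},\pi\theta_B^{(t)}\big\rangle,\qquad\langle\theta,\theta'\rangle:=\langle w,w'\rangle+\langle v,v'\rangle+\sum_l\operatorname{tr}(W_l^\top W_l').\tag{3}$$

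Equivalently, it minimizes Euclidean distance in the coordinates where all initial weights are standard Gaussian and SGD has one global learning rate.

## 4 Scaling of Loss Barriers Across Initializations

**Motivating example.** Train two independent deep linear networks by SGD on the same history, so that both approach the same function $f_\infty$. Without alignment, the network at position $s$ on their chord converges to

$$\big((1-s)^{L+2}+s^{L+2}\big)f_\infty$$

(§ B.3). The midpoint thus retains a fraction $2^{-L-1}$ of the output. The results below show that a suitable permutation restores $f_\infty$ on the whole chord, whereas the maximizer of (3) leaves the collapse unchanged.

### 4.1 Scaling Limits for Aligned Networks

**Theorem 4.1** (All seeds and widths, informal). *There are a deterministic network $\theta_\infty$ and a rule for reordering the neurons of an initialization with the following property. Take any number of wide initializations, each outside an exceptional set of probability exponentially small in its width. Reorder them, train them on arbitrary histories, and form any convex combination. The predictions and $C,J,G$ are then uniformly close to those obtained by starting every run from $\theta_\infty$.*

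Two runs with a shared initialization receive the same permutation, so their chord is unaffected. Theorem 4.1 of Anonymous (2026) is therefore a special case, and its limit coincides with ours. Neither the rule nor $\theta_\infty$ depends on the activation, loss, optimizer, or data. Since permutations commute with training, the reordering may be applied afterwards. The formal statement is Theorem A.5.

### 4.2 Scaling Limits Under Weight Matching

**Theorem 4.2** (Weight matching, informal). *Let $L\ge1$ and let the two initializations be independent. Consider the permutations whose score (3) is at least $1-\delta_N$ times the optimum.*

- *If $\delta_N\log N\to0$, their chords all converge to the unaligned limit.*
- *If $\delta_N\log N\to\infty$, some of their chords converge to the shared-initialization limit.*

The proof compares two entropies. The score is dominated by chance correlations between the initial matrices, and its maximum is close to a constant times $\sqrt{2\log|\mathcal P_N|}\asymp\sqrt{N\log N}$. Changing the chord costs entropy of order $N$, hence a relative loss of order $1/\log N$ in score. What the networks have learned contributes far too little to compensate for this loss. The formal statement is Theorem B.1.

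## 5 Conclusion

Up to relabeling, the μP barrier limit is common to different seeds and widths, but exact weight matching selects another limit. Our results concern fixed depth and horizon. They give exponentially small failure probabilities in Theorem 4.1, but no polynomial rate for the error. Theorem 4.2 concerns nearly global optima of (3), and does not describe the local optima found by coordinate ascent. Limits for activation matching between different histories, and for the barrier-minimizing permutation, remain open.

## A Scaling Limits for Aligned Loss Barriers

We show that training is continuous in a suitable topology, and that relabeled initializations converge in it. Throughout the appendices we use Gaussian concentration, Gaussian matrix norm bounds, and the Sudakov–Fernique and Hanson–Wright inequalities in their standard forms (Vershynin, 2018).

### A.1 Continuity of Training and Merging

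**Assumption A.1** (Regularity). The activation $\varphi$ is $C^1$ with bounded derivative. Examples lie in $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^{d_{\rm in}}$ is compact and $\mathcal Y$ is a compact metric space. Both $\ell$ and its gradient in the prediction are jointly continuous.

Given a history, the setting of Anonymous (2026) satisfies this assumption with finite $\mathcal X$ and $\mathcal Y$. For fixed $T$, the set $\mathfrak H$ of all histories is compact under weak convergence.

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathsf H$, and define two norms:

$$\|\theta\|:=\|w\|+\|v\|+\sum_l\|W_l\|_{\rm op},$$

$$|\theta|_*:=\|w\|+\|v\|+\sum_{l,j}2^{-j-1}\big(\|W_le_j\|+\|W_l^*e_j\|\big).$$

The first is invariant under permutations and dominates the second. We equip the ball $\mathbb B_R:=\{\|\theta\|\le R\}$ with $|\cdot|_*$. Convergence then means $L^2$ convergence of $w,v$ and strong convergence of all $W_l$ and $W_l^*$. In particular, $\mathbb B_R$ is complete.

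**Lemma A.2** (Continuity). *For every $R$, the function $f$ is bounded and continuous on $\mathbb B_R\times\mathcal X$. For $t\le T$, the map $\Theta_t$ is continuous from $\mathbb B_R\times\mathfrak H$ into some $\mathbb B_{R'}$. The functions and kernels forming $\Theta_t(\theta,\mathcal H)-\lambda_t\theta$ are bounded in $L^2$ on this set.*

*Proof.* If uniformly bounded operators $W^n$ converge strongly to $W$ and $u^n\to u$, then $W^nu^n\to Wu$. Since $\varphi$ is Lipschitz, the forward pass is continuous and bounded on $\mathbb B_R\times\mathcal X$. If $h^n\to h$ and $z^n\to z$ in $\mathsf H$, then

$$\|\varphi'(h^n)z^n-\varphi'(h)z\|\le\|\varphi'\|_\infty\|z^n-z\|+\|(\varphi'(h^n)-\varphi'(h))z\|\to0$$

by dominated convergence in measure. Hence the backward pass is also continuous and bounded.

The gradient of one example is therefore a bounded, jointly continuous function of $(\theta,x,y)$, with values in a product of $L^2$ spaces. As the data space is compact, its integral $\Gamma(\theta,\nu)$ is bounded and jointly continuous. A Lipschitz $Q_t$ acts as a Lipschitz map on these spaces, and the $L^2$ norm of a kernel bounds its operator norm. Induction in (2) finishes the proof. □

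**Lemma A.3** (Stability of merges). *Let $\mathcal V\subset\mathbb B_R$ be finite and let $\varepsilon>0$. There is $\delta>0$ with the following property. For any $K$, suppose $\theta_k\in\mathbb B_R$ and $\vartheta_k\in\mathcal V$ satisfy $|\theta_k-\vartheta_k|_*\le\delta$ for $k\le K$. Then, for all histories $\mathcal H_k$, times $t_k\le T$, probability vectors $s$, and $x\in\mathcal X$,*

$$\Big|f\Big(\sum_ks_k\Theta_{t_k}(\theta_k,\mathcal H_k),x\Big)-f\Big(\sum_ks_k\Theta_{t_k}(\vartheta_k,\mathcal H_k),x\Big)\Big|\le\varepsilon.\tag{4}$$

*The corresponding values of $C,J,G$ also differ by at most $\varepsilon$, for every evaluation measure.*

*Proof.* The networks $\Theta_t(\vartheta,\mathcal H)$ with $\vartheta\in\mathcal V$, $t\le T$, $\mathcal H\in\mathfrak H$ form a compact subset of $\mathbb B_{R'}$. Its closed convex hull $\mathcal K$ is totally bounded and complete, hence compact. By Lemma A.2, there is $\delta'>0$ such that $\sup_x|f(\theta,x)-f(\theta',x)|\le\varepsilon$ whenever $\theta\in\mathbb B_{R'}$, $\theta'\in\mathcal K$, and $|\theta-\theta'|_*\le\delta'$.

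Compactness of $\mathfrak H$ gives a $\delta$ for which $|\Theta_t(\theta_k,\mathcal H)-\Theta_t(\vartheta_k,\mathcal H)|_*\le\delta'$ for all $t$ and $\mathcal H$. Convex combinations preserve this bound, which proves (4).

Taking $s$ to be a vertex controls each individual model. The last claim follows, after decreasing $\delta$, because $\ell$ is uniformly continuous on bounded predictions. □

### A.2 Width Limit of the Initialization

A *finite program* starts from independent standard Gaussian vectors and matrices with independent $\mathcal N(0,1/N)$ entries. It applies finitely many pseudo-Lipschitz coordinatewise maps and multiplications by these matrices or their transposes. The master theorem (Yang & Littwin, 2023, Theorem 2.6.10) states that the coordinate average of any pseudo-Lipschitz function of the program vectors converges almost surely to a constant.

Applying this with independent widths shows, by the second Borel–Cantelli lemma, that the deviation probabilities are summable. The conclusion therefore holds for every coupling across widths.

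**Proposition A.4** (Convergence after relabeling). *Fix $n$, and let $\theta_1,\dots,\theta_n$ be independent width-$N$ initializations. There are deterministic networks $\vartheta_1,\dots,\vartheta_n$ and $c>0$ such that the following hold for every $\varepsilon>0$.*

*(a) There are a finite program in the initial weights and auxiliary Gaussian vectors, and permutations $\pi_N$ determined by its vectors, such that almost surely*

$$\limsup_N\sum_k|\pi_N\theta_k-\vartheta_k|_*\le\varepsilon.$$

*(b) The quantity $\Delta_n(\theta_1,\dots,\theta_n):=\min_\pi\sum_k|\pi\theta_k-\vartheta_k|_*$ satisfies $\mathbb P(\Delta_n>\varepsilon)\le e^{-c\varepsilon^2N}$ for all large $N$.*

*Proof.* **Step ①: A record for each neuron.** For each dimension $d$, fix a countable family of compactly supported Lipschitz functions that is uniformly dense in $C_0(\mathbb R^d)$.

We build a list of vectors for each layer. Start each list with an auxiliary standard Gaussian vector. Add the input weights of all $n$ networks to list $0$ and their output weights to list $L$. Then close the lists under the following operation: apply one of the fixed functions to finitely many vectors of a list, multiply by an adjacent initial matrix or transpose of any of the networks, and put the result in the list of the target layer.

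The lists are countable, and any finite part of them belongs to a finite program. Apply the master theorem to bounded Lipschitz functions and to fourth moments. Almost surely, the empirical law of any finite part of list $l$ converges in 2-Wasserstein distance. The limits are the marginals of a deterministic law $\mu_l$ on a countable product of real lines.

The auxiliary coordinate makes $\mu_l$ atomless. By the isomorphism theorem for standard probability spaces, there are functions $\xi^l_1,\xi^l_2,\ldots\in\mathsf H$ that have joint law $\mu_l$ and generate the Borel σ-field up to null sets. Consequently, the functions $F(\xi^l)$ are dense in $\mathsf H$, where $F$ ranges over the fixed functions applied to finitely many coordinates.

**Step ②: The limiting networks.** The limiting input and output weights are the corresponding functions $\xi^0_j$ and $\xi^L_j$. Let $Z$ be an initial matrix from layer $l-1$ to layer $l$. Each $F$ has an index $j(F)$ at which list $l$ stores its product with $Z$. Set

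$$Z_\infty F(\xi^{l-1}):=\xi^l_{j(F)}.$$

Eventually $\|Z\|_{\rm op}\le3$, and second moments converge. Hence

$$\Big\|\sum_Fc_F\xi^l_{j(F)}\Big\|\le3\Big\|\sum_Fc_FF(\xi^{l-1})\Big\|$$

for all finite linear combinations. So $Z_\infty$ is well defined and extends to an operator of norm at most $3$. The same construction for $Z^\top$ gives $Z_\infty^*$, because the identity $\langle Zu,u'\rangle=\langle u,Z^\top u'\rangle$ passes to the limit. This defines the $\vartheta_k$.

**Step ③: Matching.** Fix a finite part $\xi$ of $\xi^l$. Its averages over the $N$ cells form step functions that converge to $\xi$ in $L^2$. Their empirical law thus has the same Wasserstein limit as that of the corresponding program vectors. Optimal transport between two $N$-point empirical laws is attained by a permutation. After this permutation, the program vectors converge to $\xi$ in $L^2$.

Given $j_0$ and $\varepsilon'>0$, choose for each layer and each $j\le j_0$ a function $F$ with $\|F(\xi^l)-e_j\|\le\varepsilon'$. Match finite parts of the lists that contain the outer weights, the arguments of these functions, and their products with all adjacent matrices.

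Let $Z$ now denote a relabeled matrix or transpose, and let $u_N$ be the relabeled vector obtained from $F$. Then $u_N\to F(\xi)$ and $Zu_N\to Z_\infty F(\xi)$. It follows that

$$\limsup_N\|(Z-Z_\infty)e_j\|\le6\varepsilon'\qquad(j\le j_0).$$

The indices $j>j_0$ contribute at most $6nL2^{-j_0}$ to the sum in (a). Choosing $j_0$ large and $\varepsilon'$ small proves (a).

**Step ④: Concentration.** Since $|\pi\theta-\pi\theta'|_*\le\|\theta-\theta'\|$, the function $\Delta_n$ is $1$-Lipschitz in each argument for $\|\cdot\|$. It is therefore $O(N^{-1/2})$-Lipschitz in the underlying standard Gaussian coordinates. Its median tends to zero by (a), and Gaussian concentration gives (b). □

We write $\theta_\infty$ for the limit when $n=1$, and $(\theta'_\infty,\theta''_\infty)$ for the limit when $n=2$. Fix $R$ so that these networks lie in $\mathbb B_R$ and an initialization lies outside $\mathbb B_R$ with probability at most $e^{-N}$.

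### A.3 Uniform Convergence of Aligned Barriers

For an initialization $\theta$, let $\sigma(\theta)$ be the first minimizer of $|\pi\theta-\theta_\infty|_*$ in a fixed ordering of $\mathcal P_N$. Write $\hat\theta:=\sigma(\theta)\theta$.

**Theorem A.5** (Width limit across initializations). *Under Assumption A.1, fix $T$ and $\varepsilon>0$. There are $c>0$, $N_0$, and sets $\mathcal S_N$ of width-$N$ initializations with*

$$\mathbb P(\mathcal S_N)\ge1-e^{-cN}\qquad(N\ge N_0)$$

*such that the following holds. For every $K$, all $\theta_1,\dots,\theta_K\in\bigcup_{N\ge N_0}\mathcal S_N$, all histories $\mathcal H_k$, all times $t_k\le T$, and every probability vector $s$,*

$$\sup_{x\in\mathcal X}\Big|f\Big(\sum_ks_k\Theta_{t_k}(\hat\theta_k,\mathcal H_k),x\Big)-f\Big(\sum_ks_k\Theta_{t_k}(\theta_\infty,\mathcal H_k),x\Big)\Big|\le\varepsilon.$$

*The same bound holds for $C,J,G$ under every evaluation measure.*

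*Proof.* Take $\delta$ from Lemma A.3 with $\mathcal V=\{\theta_\infty\}$, and set $\mathcal S_N:=\{\|\theta\|\le R,\ \Delta_1(\theta)\le\delta\}$. Proposition A.4(b) gives the probability bound. □

By Borel–Cantelli, convergence is almost sure for any joint law of the initializations. A union bound allows $e^{o(N)}$ seeds of width at least $N$ simultaneously. The histories may depend on the initializations and on the widths.

**Corollary A.6** (Connectivity modulo permutations). *Train any members of $\bigcup_{N\ge N_0}\mathcal S_N$ for $t\le T$ steps on a common history, and reorder each by $\sigma$. Then $|C|\le\varepsilon$ on their entire convex hull. If two runs instead use independent i.i.d. batches from one distribution, then $\sup_s|C|\to0$ in probability as their widths and batch sizes tend to infinity, at any relative speed.*

*Proof.* In the first case the limiting networks coincide, so their chord deviation is zero. In the second, both histories converge in probability to the same point of $\mathfrak H$, and Lemma A.2 applies to the limiting chord. □

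## B Scaling Limits Under Weight Matching

Fix $L\ge1$, two histories, and a time $t$. Let $\theta_A,\theta_B$ be independent width-$N$ initializations, with trained networks $\theta_A^{(t)},\theta_B^{(t)}$. On $[0,1]\times\mathcal X$, define

$$\begin{aligned}
f_N^\pi(s,x)&:=f\big((1-s)\theta_A^{(t)}+s\,\pi\theta_B^{(t)},\,x\big),\\
f^{\rm sh}(s,x)&:=f\big((1-s)\Theta_t(\theta_\infty,\mathcal H_A)+s\,\Theta_t(\theta_\infty,\mathcal H_B),\,x\big),\\
f^{\rm ind}(s,x)&:=f\big((1-s)\Theta_t(\theta'_\infty,\mathcal H_A)+s\,\Theta_t(\theta''_\infty,\mathcal H_B),\,x\big).
\end{aligned}$$

By Theorem A.5, $f^{\rm sh}$ is the limit for a shared initialization. By Proposition A.4 and Lemma A.3, $f_N^{\rm id}\to f^{\rm ind}$ uniformly almost surely, so $f^{\rm ind}$ is the unaligned limit. For $\delta\ge0$, put

$$\Pi_N(\delta):=\{\pi:S(\pi)\ge(1-\delta)\max S\}.$$

**Theorem B.1** (Sharp threshold for weight matching). *Under Assumption A.1, almost surely,*

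$$\max S=(1+o(1))\,\lambda_t^2\sqrt{2L(L+1)N\log N}.$$

*Moreover, for deterministic $\delta_N\ge0$, almost surely:*

*(i) if $\delta_N\log N\to0$, then $\max_{\pi\in\Pi_N(\delta_N)}\|f_N^\pi-f^{\rm ind}\|_\infty\to0$;*

*(ii) if $\delta_N\log N\to\infty$, then $\min_{\pi\in\Pi_N(\delta_N)}\|f_N^\pi-f^{\rm sh}\|_\infty\to0$.*

Uniform convergence of the curves $C,J,G$ follows by continuity of $\ell$.

### B.1 The Value of the Matching Problem

Let $a,b\in\mathbb R^{LN^2}$ collect the hidden entries of $\theta_A,\theta_B$, multiplied by $\sqrt N$. They are independent standard Gaussian vectors. With Euclidean inner product and norm, set

$$X(\pi):=\frac{a\cdot\pi b}{|a|},\qquad\Lambda:=\log|\mathcal P_N|=(1+o(1))(L+1)N\log N.$$

Given $a$, each $X(\pi)$ is standard Gaussian. A union bound gives

$$\mathbb P\big(\max X>\sqrt{2\Lambda}+1\big)\le e^{-\sqrt{2\Lambda}}.\tag{5}$$

The next lemma provides a matching lower bound, also on large subsets of $\mathcal P_N$. In this subsection, $c$ and $\kappa$ denote positive constants that depend only on $L$ and may change between lines.

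**Lemma B.2** (Maxima over large sets of permutations). *Let $D=D_N$ satisfy $D\ge N/\log N$ and $D=o(N\log N)$. For large $N$, there is a set of values of $a$ of probability at least $1-e^{-N}$ on which every $\mathcal Q\subset\mathcal P_N$ with $|\mathcal Q|\ge e^{\Lambda-D}$ satisfies*

$$\mathbb P\Big(\max_{\mathcal Q}X<\sqrt{2\Lambda}-\frac{\kappa D}{\sqrt{N\log N}}\ \Big|\ a\Big)\le e^{-\sqrt N/2}.$$

*Proof.* For a tuple $I=(I_0,\dots,I_L)$ of subsets of $\{1,\dots,N\}$, write

$$\alpha_l:=\frac{|I_l|}N,\qquad r(I):=\frac1L\sum_{l=1}^L\alpha_{l-1}\alpha_l,\qquad u(I):=\sum_{l=0}^L(N-|I_l|).$$

The *agreement tuple* of $\pi,\pi'$ is given by $I_l=\{i:\pi_l(i)=\pi'_l(i)\}$.

**Step ①: An idealized process.** With independent standard Gaussians $\zeta$, let

$$Y(\pi):=\frac1{N\sqrt L}\sum_{l=1}^L\sum_{i,j}\zeta\big(l,i,\pi_l(i),j,\pi_{l-1}(j)\big).$$

The covariance of $Y(\pi)$ and $Y(\pi')$ is $r(I)$, where $I$ is their agreement tuple.

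Given $a$, the covariance of $X(\pi)$ and $X(\pi')$ is $a^\top Ua/|a|^2$, where $U$ is a permutation matrix of size $LN^2$ and trace $LN^2r(I)$. By Hanson–Wright,

$$\mathbb P\big(|a^\top Ua-\operatorname{tr}U|>N^{3/2}\log N\big)\le2e^{-cN\log^2N}.$$

Take a union bound over the $e^\Lambda$ possible matrices, including the identity. With probability at least $1-e^{-N}$, all covariances of $X$ and $Y$ then differ by at most $\gamma:=\kappa N^{-1/2}\log N$.

On this event, add independent $\mathcal N(0,\gamma)$ variables to the $X(\pi)$. The resulting increments dominate those of $Y$, so Sudakov–Fernique gives (cf. Chatterjee, 2005)

$$\mathbb E\big[\max_{\mathcal Q}X\mid a\big]\ge\mathbb E\max_{\mathcal Q}Y-\sqrt{2\gamma\Lambda}\ge\mathbb E\max_{\mathcal Q}Y-\kappa N^{1/4}\log N.\tag{6}$$

**Step ②: Correlation versus entropy.** Let $\bar\alpha$ be the mean of the $\alpha_l$, so that $1-\bar\alpha=u/((L+1)N)$. Form a random set $V$ of vertices of the path $0,\dots,L$ by including each $l$ independently with probability $\alpha_l$. Then

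$$\bar\alpha-r=\mathbb E\Big[\frac{|V|}{L+1}-\frac{\#\{\text{edges inside }V\}}L\Big].$$

The bracket vanishes when $V$ is empty or full. Otherwise $V$ spans at most $|V|-1$ edges, and the bracket is at least $1/(L(L+1))$. This second case has probability at least $(\max_l\alpha_l)(1-\min_l\alpha_l)$.

Put $\alpha_*:=1/(8(L+1))$ and $c_0:=\alpha_*/(L(L+1))$. We obtain

$$1-r\ge(1+c_0)\frac{u}{(L+1)N}\qquad\text{whenever }\max_l\alpha_l>\alpha_*.\tag{7}$$

**Step ③: Truncation.** Set $m:=\sqrt{2(\Lambda-2D)}$ and $p:=\mathbb P(Y(\pi)\ge m)$. For large $N$,

$$p\ge e^{-m^2/2}/N,\qquad|\mathcal Q|\,p\ge e^D/N.$$

Call $I$ *intermediate* if $\max_l\alpha_l>\alpha_*$ and $u\ge u_0:=N/\log^3N$. Fix $\beta\in(0,1)$ with $\beta^2(1+c_0)>1$. By (7), for large $N$ every intermediate $I$ satisfies

$$\beta^2(1-r)\,m^2/2\ge u\log N.\tag{8}$$

Let $Y_I(\pi)$ be the part of $Y(\pi)$ with $(i,j)\notin I_l\times I_{l-1}$. Its variance is $1-r$. Define

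$$E_\pi:=\big\{Y(\pi)\ge m,\ \text{ and }\ Y_I(\pi)\ge\beta(1-r(I))m\ \text{ for all intermediate }I\big\}.$$

The variables $Y_I(\pi)-(1-r)Y(\pi)$ are jointly independent of $Y(\pi)$ and have variance at most $1-r$. By (8), each falls below $-(1-\beta)(1-r)m$ with probability at most $N^{-cu}$. The number of tuples with a given $u\ge u_0$ is

$$\binom{(L+1)N}{u}\le(\kappa\log^3N)^u.$$

The union of these exceptions thus has probability $o(1)$, and $\mathbb P(E_\pi)\ge p/2$.

**Step ④: Second moment.** Fix $\pi\in\mathcal Q$. Group the $\pi'\in\mathcal Q$ by the sizes $k_l$ of their agreement sets with $\pi$, and put $k:=\max_lk_l$. There are at most $(N+1)^{L+1}$ groups. The size of each is at most

$$\prod_l\frac{N!}{k_l!}\le\min\{N^u,\ e^\Lambda/k!\}.$$

We bound the sum of $\mathbb P(E_\pi\cap E_{\pi'})$ over one group.

*Case 1: $u<u_0$.* The sum is at most $N^{u_0}p\le|\mathcal Q|p^2$.

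*Case 2: the agreement tuples are intermediate.* For the agreement tuple $I$, the variable $Y_I(\pi')$ shares no term with $Y(\pi)$, so the two are independent. By (8), the sum is at most

$$N^u\,p\,e^{-\beta^2(1-r)m^2/2}\le p\le|\mathcal Q|p^2.$$

*Case 3: $k\le\alpha_*N$.* Here $r\le k^2/N^2$ and $m^2\le2(L+1)N\log N$. The tail bound for $Y(\pi)+Y(\pi')$ gives

$$\mathbb P(E_\pi\cap E_{\pi'})\le e^{-m^2/(1+r)}\le N^2p^2\exp\Big(\frac{2(L+1)k^2\log N}N\Big).$$

If $k\le2D/\log N$, the exponential is at most $\exp(\kappa D^2/(N\log N))$, and the group has at most $|\mathcal Q|$ members.

Otherwise $k>2N/\log^2N$, so $k!\ge N^{3k/4}$. The exponential is at most $N^{k/4}$ by the choice of $\alpha_*$. The sum is then at most

$$N^2p^2\,|\mathcal Q|\,e^DN^{-k/2}\le N^2|\mathcal Q|p^2.$$

Summing over groups and over $\pi$, the second moment inequality for $\sum_{\pi\in\mathcal Q}\mathbf 1_{E_\pi}$ yields

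$$\mathbb P\big(\max_{\mathcal Q}Y\ge m\big)\ge N^{-\kappa}\exp\Big(-\frac{\kappa D^2}{N\log N}\Big).\tag{9}$$

**Step ⑤: Concentration.** The maximum of $Y$ is a $1$-Lipschitz function of the $\zeta$. Since $D^2/(N\log N)\ge N/\log^3N$, Gaussian concentration and (9) imply

$$\mathbb E\max_{\mathcal Q}Y\ge m-\frac{\kappa D}{\sqrt{N\log N}}.$$

Also $m\ge\sqrt{2\Lambda}-\kappa D/\sqrt{N\log N}$, and the error in (6) is of smaller order. Finally, given $a$, the maximum of $X$ falls more than $N^{1/4}$ below its mean with probability at most $e^{-\sqrt N/2}$. □

### B.2 Proof of the Threshold

*Proof of Theorem B.1.* Write $\tau:=\sqrt{N/\log N}$. All exceptional events below have summable probabilities, so the bounds hold almost surely for large $N$.

**Step ①: Training barely affects the score.** By Lemma A.2, when both initializations lie in $\mathbb B_R$, each trained hidden matrix is $\lambda_t$ times the initial one plus a matrix of bounded Frobenius norm. The outer weights and the products of two such updates therefore contribute $O(1)$ to $S(\pi)$.

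The update of one network is independent of the initial matrices of the other. Given that update, their pairing is a centered Gaussian of variance $O(1/N)$. A union bound over $\mathcal P_N$ gives, uniformly in $\pi$,

$$S(\pi)=\lambda_t^2\,\frac{|a|}N\,X(\pi)+O(\sqrt{\log N}),\qquad\frac{|a|}N\to\sqrt L.\tag{10}$$

By (5) and Lemma B.2 with $\mathcal Q=\mathcal P_N$ and $D=N/\log N$,

$$\max X=\sqrt{2\Lambda}+O(\tau/\log N).\tag{11}$$

This proves the formula for $\max S$.

**Step ②: Nearly optimal permutations give the unaligned limit.** Suppose $\delta_N\log N\to0$. By (10) and (11), there is a deterministic $m=\sqrt{2\Lambda}-o(\tau)$ such that eventually $X(\pi)\ge m$ for all $\pi\in\Pi_N(\delta_N)$. Note that $m^2/2=\Lambda-o(N)$.

Fix $\varepsilon>0$ and a deterministic $\pi$. Let $B_\pi$ be the event

$$\|\theta_A\|\le R,\qquad|a|\ge N/2,\qquad m\le X(\pi)\le\sqrt{2\Lambda}+1,\qquad\Delta_2(\theta_A,\pi\theta_B)>2\varepsilon.$$

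Draw an independent standard Gaussian $\zeta$. Obtain $\tilde\theta$ from $\pi\theta_B$ by replacing its hidden coordinates $\pi b$ with

$$\pi b+(\zeta-X(\pi))\,\frac a{|a|}.$$

Given $\theta_A$, this resamples one Gaussian direction. Hence $\theta_A$, $\tilde\theta$, and $X(\pi)$ are mutually independent, and $\tilde\theta$ is distributed as an initialization.

On $B_\pi\cap\{|\zeta|\le1\}$,

$$\|\tilde\theta-\pi\theta_B\|\le\frac{|\zeta-X(\pi)|}{|a|}\,\|\theta_A\|=O\Big(\sqrt{\frac{\log N}N}\Big).$$

For large $N$, this event therefore implies $\Delta_2(\theta_A,\tilde\theta)>\varepsilon$. Independence and Proposition A.4(b) give

$$\tfrac12\,\mathbb P(B_\pi)\le\mathbb P(X(\pi)\ge m)\;\mathbb P\big(\Delta_2(\theta_A,\tilde\theta)>\varepsilon\big)\le e^{-\Lambda+o(N)-c\varepsilon^2N}.$$

The union over all $e^\Lambda$ permutations has summable probability. Since $\varepsilon$ was arbitrary,

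$$\max_{\pi\in\Pi_N(\delta_N)}\Delta_2(\theta_A,\pi\theta_B)\to0\quad\text{almost surely}.$$

Applying one permutation to both networks does not change their chord. Lemma A.3 with $\mathcal V=\{\theta'_\infty,\theta''_\infty\}$ now proves (i).

**Step ③: Many permutations give the shared limit.** Fix $\varepsilon>0$. Apply Proposition A.4(a) with $n=1$ to each initialization, using independent auxiliary vectors. This gives permutations $\sigma_A,\sigma_B$ such that $\sigma_A\theta_A$ and $\sigma_B\theta_B$ are eventually within $\varepsilon$ of $\theta_\infty$ in $|\cdot|_*$.

Cut every layer into $q$ consecutive blocks of at most $2N/q$ neurons. Let $\Sigma\subset\mathcal P_N$ be the subgroup preserving all blocks, so that $|\Sigma|\ge e^\Lambda q^{-(L+1)N}$. Its unitary operators and their inverses move points of $[0,1]$ by at most $2/q$. By density of continuous functions, they converge strongly to the identity as $q\to\infty$, uniformly over $\Sigma$ and $N$.

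For such $U,U'$ and operators with $\|W\|_{\rm op}\le R$,

$$\|(UWU'^*-W_\infty)e_j\|\le R\|U'^*e_j-e_j\|+\|(W-W_\infty)e_j\|+\|UW_\infty e_j-W_\infty e_j\|.$$

Analogous bounds hold for the adjoints and the outer weights. We can thus fix $q=q(\varepsilon)$ such that

$$|\rho\theta-\theta_\infty|_*\le|\theta-\theta_\infty|_*+\varepsilon\qquad(\rho\in\Sigma,\ \theta\in\mathbb B_R).$$

Set $\mathcal Q:=\sigma_A^{-1}\Sigma\,\sigma_B$. For every $\pi\in\mathcal Q$, both $\sigma_A\theta_A$ and $\sigma_A\pi\theta_B$ are eventually within $2\varepsilon$ of $\theta_\infty$. Lemma A.3 gives

$$\limsup_N\max_{\pi\in\mathcal Q}\|f_N^\pi-f^{\rm sh}\|_\infty\le\omega(\varepsilon),\tag{12}$$

where $\omega$ is deterministic and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

**Step ④: One of them has a high score.** The set $\mathcal Q$ depends on $b$ only through a finite program. Let $\mathcal F$ be generated by $\theta_A$, $\sigma_A$, and the vectors of that program.

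For each matrix $b_l$, let $P_l$ project onto the orthogonal complement of the vectors that the program multiplies by $b_l^\top$. Define $P_l'$ likewise for $b_l$. By Gaussian conditioning (Bayati & Montanari, 2011), given $\mathcal F$, the matrices $P_lb_lP_l'$ are jointly distributed as $P_lb_l^\circ P_l'$, where $b^\circ$ is a fresh copy of $b$. Therefore

$$\tilde b_l:=b_l^\circ+P_l(b_l-b_l^\circ)P_l'$$

defines a standard Gaussian vector $\tilde b$ independent of $\mathcal F$.

Each $b_l-\tilde b_l$ has rank bounded independently of $N$ and operator norm $O(\sqrt N)$, hence nuclear norm $O(\sqrt N)$. Also $\|a_l\|_{\rm op}=O(\sqrt N)$ and $|a|\ge N/2$. Replacing $b$ by $\tilde b$ therefore changes $X(\pi)$ by $O(1)$, uniformly in $\pi$.

Apply Lemma B.2 to $\tilde b$ conditionally on $\mathcal F$, with $D=(L+1)N\log q$. It gives

$$\max_{\mathcal Q}X\ge\sqrt{2\Lambda}-O(\tau),$$

with a constant depending on $\varepsilon$. By (10) and (11), some $\pi\in\mathcal Q$ satisfies $S(\pi)\ge(1-O(1/\log N))\max S$. If $\delta_N\log N\to\infty$, this permutation eventually lies in $\Pi_N(\delta_N)$. Letting $\varepsilon\to0$ along a sequence in (12) proves (ii). □

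### B.3 The Two Limits Differ

**Proposition B.3** (Collapse in linear networks). *For $\varphi=\mathrm{id}$ and SGD, let $f_A,f_B$ be the limiting endpoint functions. Then*

$$f^{\rm ind}(s,\cdot)=(1-s)^{L+2}f_A+s^{L+2}f_B.$$

*For every $L\ge1$, there is a training problem on which optimal weight matching has a positive limiting barrier, while the alignment of Theorem A.5 has none.*

*Proof.* Negating both weight arrays adjacent to one hidden layer of $\theta_B$ preserves its law and commutes with SGD. All $2^{L+1}$ resulting sign patterns thus give the same deterministic limit $f^{\rm ind}$, and so does their average.

Expand the chord prediction by choosing $A$ or $B$ in each of the $L+2$ weight arrays. Any term that switches between $A$ and $B$ at some hidden layer cancels in the average over signs. Only the two pure terms remain, which proves the formula.

For the second claim, let both networks take one step on $(x,y)=(1,1)$ with loss $\frac12(f-y)^2$, and evaluate on that example. Their common limiting output $z$ is a polynomial in $\eta$. It vanishes at $\eta=0$, because initial outputs tend to zero. Its derivative there is the squared norm of the initial gradient, which is at least $\|h_L\|^2=1$. Hence $0<z<1$ for small $\eta>0$.

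By Theorem B.1(i), the midpoint deviation under optimal weight matching converges to

$$\tfrac12\big(1-2^{-L-1}z\big)^2-\tfrac12(1-z)^2>0.$$

By Corollary A.6, it converges to zero under the alignment $\sigma$. □
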